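# Reducing the Riemannian logarithm to a single block is undecidable on canonical Stiefel and flag manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose two points of a Stiefel or flag manifold each consist of $k$ identical diagonal blocks. Repeating a shortest geodesic between the blocks gives a geodesic between the points. We prove that no algorithm decides, from the rational entries of the two blocks, whether this geodesic is shortest for every $k$. The result holds for real Stiefel manifolds with the canonical metric, and for real flag manifolds with the quotient metrics of parameter $0<\alpha\le 1$. The size of the blocks is part of the input. In the same cases, the limit of the squared distance per block is not computable. We also construct two rational flags that have no Riemannian logarithm over the hyperfinite $\mathrm{II}_1$ factor, the limit of the matrix algebras. In contrast, the repeated geodesic is always shortest on Grassmann manifolds, and on Stiefel manifolds of $n\times p$ matrices with $\alpha\ge1$ and $n\ge 2p$. The undecidability proofs combine two exact distance formulas with the theorem $\mathrm{MIP}^*=\mathrm{RE}$.

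**Mathematics Subject Classification** 53C22 · 53C30 · 65K10 · 03D35 · 46L10

## 1 Introduction

Averaging and interpolating orthonormal frames require the Riemannian logarithm of the Stiefel manifold, the initial velocity of a shortest geodesic between two frames. The exponential map is explicit for the embedded and canonical metrics [5], and for a family of metrics containing both [8, 15]. We index the family by $\alpha>0$, so that $\alpha=1$ is the embedded metric and $\alpha=\frac12$ the canonical one. Nguyen [15] combined his geodesic formulas with a trust-region method to obtain candidates for the logarithm on Stiefel and flag manifolds. Other methods appear in [2, 14, 20]. None of them is guaranteed to return a shortest geodesic between arbitrary points [13]. Wang and Lim [18] recently proved that the canonical logarithm has no Liouvillian expression in general.

These methods gain much of their efficiency by working in a small totally geodesic submanifold that contains both points. In [15], the submanifold is determined by the span of their columns. Such a reduction is valid for nearby points, but it can miss shortest geodesics on the cut locus [14]. One would like a criterion telling when a reduction is valid.

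We study this question for the simplest structured data, the pairs $Y\otimes I_k$, $Z\otimes I_k$. When flags are represented by symmetric matrices, passing to such a pair multiplies every eigenvalue multiplicity by $k$. We call $(Y,Z)$ *stable* if, for every $k$, repeating a shortest geodesic from $Y$ to $Z$ gives a shortest geodesic. The trigonometric formula in [15] shows that all pairs on a Grassmann manifold are stable. We show the same for Stiefel manifolds with $\alpha\ge1$ and $n\ge2p$.

Our main result is that stability of rational pairs of arbitrary size is undecidable, both for canonical Stiefel manifolds (Theorem 1) and for flag manifolds with $\alpha\le1$ (Theorem 2). Each individual distance can still be approximated by exhaustive search. However, the first $k$ at which the reduction fails has no computable bound, and no checkable sufficient condition covers all stable pairs. These conclusions do not rest on any conjecture in complexity theory.

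The existence of a logarithm in [15] comes from the Hopf–Rinow theorem. It persists for embedded Stiefel manifolds with $n=\infty$ and $p$ finite [7]. When all dimensions grow in proportion, the natural limits are homogeneous spaces of a finite von Neumann algebra, of the kind studied in [1]. We show that existence fails for flags in this limit (Theorem 3).

The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen [9]. Goldbring and Hart [6] drew its consequences for optimizing traces over matrices of all sizes. The use of second moments of unitaries to encode algebraic relations goes back to Kirchberg [10], see also [4]. Slofstra [16] used finitely presented groups to produce optima that are not attained. In those works, as in the NP-hardness results of [12], one is free to choose the objective function. Here the objective is always length, and only the two endpoints can be chosen. Our contribution is to show that the endpoints can simulate the required objectives, uniformly in $k$.

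Section 2 fixes notations. Section 3 collects distance formulas and treats the stable cases. Section 4 prepares the objective functions, which are realized on Stiefel manifolds in Section 5 and on flag manifolds in Section 6. The last two sections give the consequences for computation and the cases left open.

## 2 Notations and background

Matrices are real unless stated otherwise. Let $\mathrm{St}_{p,n}$ be the manifold of $Y\in\mathbb R^{n\times p}$ with $Y^{\mathsf T}Y=I_p$. A tangent vector $\eta$ at $Y$ has squared length
$$\|\eta\|_F^2+(\alpha-1)\|Y^{\mathsf T}\eta\|_F^2 .$$
Write $\eta=YA+QR$, where $Q$ has at most $p$ orthonormal columns and $Y^{\mathsf T}Q=0$. By [15, Theorem 1], the geodesic with initial velocity $\eta$ is
$$Y(t)=[\,Y\ Q\,]\exp\left(t\begin{bmatrix}2\alpha A&-R^{\mathsf T}\\ R&0\end{bmatrix}\right)\begin{bmatrix}I_p\\0\end{bmatrix}\exp\big((1-2\alpha)tA\big).\tag{2.1}$$

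For a partition $p=d_1+\dots+d_q$, the flag manifold is the quotient of $\mathrm{St}_{p,n}$ by the block-diagonal group $\mathrm O(d_1)\times\dots\times\mathrm O(d_q)$. The distance between the classes of $Y$ and $Z$ is the minimum of $\operatorname{dist}(Y,ZD)$ over $D$ in this group. For $q=1$ we get the Grassmann manifold. Its squared distance is the sum of the squared principal angles [15, Proposition 1].

We regard $Y\otimes I_k$ as a point of $\mathrm{St}_{kp,kn}$, or of the flag manifold with partition $(kd_1,\dots,kd_q)$. By (2.1), this operation sends geodesics to geodesics and multiplies lengths by $\sqrt k$. On either manifold, put
$$\delta_k=\delta_k(Y,Z):=\tfrac1k\operatorname{dist}(Y\otimes I_k,\,Z\otimes I_k)^2 .$$
Direct sums of paths show that $k\delta_k$ is subadditive. Hence $\delta_k\le\delta_1$ and $\delta_\infty:=\lim_k\delta_k=\inf_k\delta_k$. The pair is stable exactly when $\delta_\infty=\delta_1$.

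For matrices made of $k\times k$ blocks we write
$$\tau(X)=\tfrac1k\operatorname{Tr}X,\qquad \langle X,X'\rangle=\tau(X^{\mathsf T}X'),\qquad \|X\|^2=\langle X,X\rangle .$$
The operator norm is $\|\cdot\|_{op}$. A matrix $b$ that does not depend on $k$ is identified with $b\otimes I_k$ and called *constant*. For an orthogonal matrix $U$ with eigenvalues $e^{i\theta_j}$, $|\theta_j|\le\pi$, we set $\Theta(U)=\sum_j\theta_j^2$.

We use two effective facts about rational matrices. First, a rational matrix with orthonormal columns extends to a rational orthogonal matrix, by Householder reflections. Second, a positive semidefinite rational matrix equals $F^{\mathsf T}F$ for a rational rectangular $F$. This follows by completing squares, since every positive rational is a sum of rational squares.

## 3 Geodesic distance for repeated blocks

Let $g(x)=\arcsin^2\sqrt x$ on $[0,1]$. Its power series $g(x)=x+\sum_{l\ge2}g_lx^l$ has nonnegative coefficients, which sum to $\pi^2/4$.

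**Lemma 1.** *(a) Suppose $\alpha\le1$ or $n=p$. For $V\in\mathrm O(p)$ we have $\operatorname{dist}(Y,YV)^2\ge\alpha\Theta(V)$ on $\mathrm{St}_{p,n}$, with equality if $\det V=1$.*

*(b) Let $\xi$ have orthonormal columns. Let $L$ be a subspace with $\dim L\ge\operatorname{rank}\xi$, and let $\Pi$ be the orthogonal projection onto $L^\perp$. The minimum of $\Theta(W)$ over orthogonal $W$ with $\operatorname{span}\xi\subset WL$ is $2\operatorname{Tr}g(\xi^{\mathsf T}\Pi\xi)$. It is attained with $\det W=1$.*

*Proof.* (a) A path $X(t)$, $0\le t\le1$, from $Y$ to $YV$ has energy at least $\alpha\int\|\dot X\|_F^2\,dt$. Let $v_j$ be a complex orthonormal eigenbasis of $V$. The unit vector $X(t)v_j$ moves from $Yv_j$ to $e^{i\theta_j}Yv_j$, so $\int|\dot Xv_j|^2dt\ge\theta_j^2$. Summing over $j$ gives the bound. If $\det V=1$, then $V=\exp A$ for an antisymmetric $A$ with $\|A\|_F^2=\Theta(V)$, and the path $Y\exp(tA)$ attains it.

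(b) Let $L'\subset L$ have the dimension of $\operatorname{span}\xi$. The principal angles between $\operatorname{span}\xi$ and $L'$ dominate those between $\operatorname{span}\xi$ and $L$, with equality when $L'$ contains the columns of $(I-\Pi)\xi$ (see [19]). The squares of the latter angles sum to $\operatorname{Tr}g(\xi^{\mathsf T}\Pi\xi)$.

The Grassmann manifold is a Riemannian quotient of the rotation group with the metric $\frac12\|\cdot\|_F^2$. This proves the claim among $W$ of determinant one. For the other $W$, apply the lower bound to $W\oplus W$. ∎

Part (a) gives a first unstable pair. If $p=1<n$, $Z=-Y$ and $\alpha<1$, then $\delta_1=\pi^2$ and $\delta_2=\alpha\pi^2$. On a Grassmann manifold every pair is stable, because repeating the blocks repeats the principal angles. There is a second stable case.

**Proposition 1.** *If $\alpha\ge1$ and $n\ge2p$, every pair in $\mathrm{St}_{p,n}$ is stable.*

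*Proof.* Let $X(t)$ join $Y\otimes I_k$ to $Z\otimes I_k$. Stack the matrices $k^{-1/2}X(t)(I_p\otimes e_j)$, $1\le j\le k$, to form a path $\hat X(t)$ in $\mathrm{St}_{p,k^2n}$. Then $\|\hat X'\|_F^2=\frac1k\|X'\|_F^2$.

The matrix $\hat X^{\mathsf T}\hat X'$ is the average of $k$ disjoint principal submatrices of $X^{\mathsf T}X'$. Hence $\|\hat X^{\mathsf T}\hat X'\|_F^2\le\frac1k\|X^{\mathsf T}X'\|_F^2$. As $\alpha\ge1$, the energy of $\hat X$ is at most $1/k$ times that of $X$.

By (2.1), a shortest geodesic between the endpoints of $\hat X$ has its columns in a subspace of dimension at most $2p$. Since $\hat X(0)^{\mathsf T}\hat X(1)=Y^{\mathsf T}Z$, a linear isometry of this subspace into $\mathbb R^n$ carries the endpoints to $Y$ and $Z$. Thus $\delta_1\le\delta_k$. ∎

For the canonical metric, the distance can be written in terms of a perturbation determinant.

**Proposition 2.** *Let $\alpha=\frac12$ and $m=n-p\geq1$. Let $[\,Y\ Q\,]\in \mathrm O(n)$ and $Z=UY$ with $U\in\mathrm{SO}(n)$. Put*
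$$B(r)=Q^{\mathsf T}(I+rU)^{-1}rU\,Q=-\sum_{j\ge1}(-r)^jQ^{\mathsf T}U^jQ,\qquad 0\le r<1 .$$
*Then the function*
$$\Phi_k(V):=-\frac1k\int_0^1\log\det\big(I+B(r)(V-I)\big)\frac{dr}r$$
*is continuous on $\mathrm O(km)$, and*
$$\delta_k=\tfrac12\Theta(U)+2\min_{V\in\mathrm{SO}(km)}\Phi_k(V).\tag{3.1}$$
*The absolute value of the logarithm in the integrand is at most $km\log\frac3{1-r}$.*

*Proof.* Put $E=V-I$ and $U_V=U(I+QEQ^{\mathsf T})$. The rotations carrying $Y\otimes I_k$ to $Z\otimes I_k$ are the $U_V$ with $V\in\mathrm{SO}(km)$. The canonical metric is the quotient of $\frac12\|\cdot\|_F^2$ [5], so $k\delta_k=\frac12\min\Theta(U_V)$.

The Fourier series of $\theta^2$ gives
$$\theta^2=\frac{\pi^2}3-4\int_0^1\log|1+re^{i\theta}|\,\frac{dr}r,\qquad|\theta|\le\pi .$$
We also have $\det(I+rU_V)=\det(I+rU)\det(I+B(r)E)$, and all three determinants are positive. Summing over eigenvalues gives $\Theta(U_V)=k\Theta(U)+4k\Phi_k(V)$. This proves continuity and (3.1).

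For the last claim, let $\tilde B=Q^{\mathsf T}(I+rU_V)^{-1}rUQ$. The resolvent identity gives $B-\tilde B=\tilde BEB$, so $(I+BE)^{-1}=I-\tilde BE$. Both $I+BE$ and its inverse therefore have operator norm at most $3/(1-r)$. ∎

## 4 Quadratic functions on orthogonal groups

From now on, the constants $C$ and those implied by $O(\cdot)$ can be computed from the rational data. They never depend on $k$ or on the small parameter $\epsilon$.

### 4.1 A quadratic function of projections

A *measurement* is a finite family of positive semidefinite matrices with sum $I$. It is *projective* if its members are projections. We use the main theorem of [9] in the following form. See [6] for the formulation with traces.

**Theorem ($\mathrm{MIP}^*=\mathrm{RE}$).** *From a Turing machine one can compute finite sets $\mathcal X,\mathcal A$, a rational probability distribution $\nu$ on $\mathcal X^2$, and a set $\mathcal L\subset\mathcal X^2\times\mathcal A^2$ with the following property. For measurements $(M_{xa})_{a\in\mathcal A}$ on $\mathbb C^k$, indexed by $x\in\mathcal X$, put*
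$$\operatorname{loss}(M)=\sum_{(x,y,a,b)\in\mathcal L}\nu(x,y)\,\tau(M_{xa}M_{yb}).$$
*If the machine halts, the infimum of the loss over all $k$ and all projective measurements is $0$. Otherwise the loss is at least $\frac12$ for all $k$ and all measurements.*

The second assertion is the soundness bound of [9], applied to maximally entangled states. We need a homogeneous version.

**Lemma 2.** *From a Turing machine one can compute a rational symmetric matrix $(c_{ij})$ with the following properties. For symmetric projections $P_i\in\mathbb R^{k\times k}$, put $h(P)=\sum_{i,j}c_{ij}\tau(P_iP_j)$. The inequality*
$$h(P)\ge\sum_i\tau(P_i)\quad\text{for all tuples }P\text{ of size }k\tag{4.1}$$
*holds for $k=1$. It holds for all $k$ if the machine does not halt. If the machine halts, then $h(P)\le-1$ for some $k$ and some projections of even rank.*

*Proof.* Take projections $P_0$ and $P_{xa}$, and form the sum of nonnegative terms
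$$\Delta=\sum_x\Big\|P_0-\sum_aP_{xa}\Big\|^2+\sum_{x,a}\tau(P_{xa}-P_{xa}P_0)+\operatorname{loss}(P).$$
Suppose the machine does not halt. We claim that $\tau(P_0)\le(42|\mathcal A|^2)^2\Delta$. We may assume $P_0\ne0$, rescale $\tau$ so that $\tau(P_0)=1$, and assume $\Delta=\sigma^2\le1$.

The matrices $M'_{xa}=P_0P_{xa}P_0$ satisfy $\|M'_{xa}-P_{xa}\|\le2\sigma$. Their sum $S_x=\sum_aM'_{xa}$ satisfies $\|S_x-P_0\|\le\sigma$. On the range of $P_0$, define $T_x=\max(S_x,1)^{-1/2}$ by functional calculus. Then $\|T_x-P_0\|\le\sigma$, and the matrices $T_xM'_{xa}T_x$ sum to $\min(S_x,1)$. Add the positive part of $P_0-S_x$ to one of them.

This produces measurements $M_{xa}$ on the range of $P_0$ with $\|M_{xa}-P_{xa}\|\le5\sigma$. Since $\|M_{xa}\|\le1$ and $\|P_{xa}\|\le3$, we get
$$\tfrac12\le\operatorname{loss}(M)\le\sigma^2+20|\mathcal A|^2\sigma\le21|\mathcal A|^2\sigma ,$$
which proves the claim.

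Next, $\sum_a\tau(P_{xa})\le\|\sum_aP_{xa}\|^2\le2\tau(P_0)+2\Delta$. So the traces of all the projections sum to at most $C\Delta$, for an integer $C$ depending only on $|\mathcal X|$ and $|\mathcal A|$. Therefore $h=3C\Delta-2\tau(P_0)$ satisfies (4.1) for all $k$. It has the required form because $\tau(P_i)=\tau(P_i^2)$.

If the machine halts, take $P_0=I$ and projective measurements with loss at most $1/(3C)$. Then $h\le-1$. Regarding $\mathbb C^k$ as $\mathbb R^{2k}$ preserves $h$ and makes the projections real, of even rank.

Finally, test (4.1) for $k=1$, which is a finite computation. If the test fails, the machine halts, and we output instead
$$h=20\,\|P_1+P_2+P_3-\tfrac32P_0\|^2-\tau(P_0).$$
This function satisfies (4.1) for $k=1$. It equals $-1$ when $P_0=I_2$ and $P_1,P_2,P_3$ project onto three equiangular lines of the plane. Doubling makes the ranks even. ∎

### 4.2 Penalties and perturbations

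Let $K_1\subset\mathrm O(m)$ be a block-diagonal product of orthogonal groups. Let $K_k\subset\mathrm O(km)$ be the group whose block sizes are $k$ times larger. A *quadratic trace form* is a finite sum of terms $\tau(aEbE)$ and $\tau(aEbE^{\mathsf T})$, with constant rational $m\times m$ matrices $a,b$. Its bilinear form is bounded for $\|\cdot\|$, uniformly in $k$.

**Lemma 3.** *Let $h$ be as in Lemma 2. Suppose that to each tuple $P$ of size $k$ we attach $V(P)\in K_k$ with $\|V(P)-I\|^2\le C\sum_i\tau(P_i)$. Let $\beta_0$ and $\beta_1\ge0$ be quadratic trace forms such that*

1. *$\beta_0(V(P)-I)=h(P)$ and $\beta_1(V(P)-I)=0$;*
2. *for every $V\in K_k$ there is $P$ with $\|V-V(P)\|^2\le C\beta_1(V-I)$.*

*Then one can compute integers $\lambda_0,\lambda_1\ge1$ such that $\beta=\lambda_0\beta_0+\lambda_1\beta_1$ satisfies*
$$\beta(V-I)\ge\|V-I\|^2\quad\text{for all }V\in K_k\tag{4.2}$$
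*for each $k$ for which (4.1) holds. Moreover, $h(P)\le-1$ implies $\beta(V(P)-I)\le-1$.*

*Proof.* Choose $P$ as in condition 2, and put $E=V(P)-I$ and $D=V-V(P)$. By (4.1), $\beta_0(E)\ge\|E\|^2/C$. Boundedness of $\beta_0$ and Young's inequality give
$$\beta_0(E+D)\ge\|E\|^2/(2C)-C'\|D\|^2 .$$
After adding $C(C'+1)\beta_1(V-I)$, the lower bound becomes $\|E\|^2/(2C)+\|D\|^2$. Rescaling gives (4.2). The last claim follows from condition 1. ∎

The distance will reproduce $\beta$ only up to an error, whereas stability is an exact equality. We therefore need to control the error to second order. Call a sequence of continuous functions $\Psi_k:K_k\to\mathbb R$ *$\mu$-small* if it has the following two properties.

- We have $|\Psi_k|\le\mu$, and $\Psi_k(V_1\otimes I_k)=\Psi_1(V_1)$ for $V_1\in K_1$.
- At each $V_1\in K_1$ with $\|V_1-I\|\le\frac12$, the function $\Psi_1$ has a differential $\langle G,\cdot\rangle$ with $\|G\|_{op}\le\mu$ such that, for all $k$ and $V\in K_k$,
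$$\Psi_k(V)\ge\Psi_1(V_1)+\langle G,V-V_1\rangle-\mu\|V-V_1\|^2 .$$

Smallness constants add under sums. The basic example is a monomial $\tau(a_1X_1\cdots a_lX_l)$, where the $a_i$ are constant and each $X_i$ is $E=V-I$ or $E^{\mathsf T}$. Put $a=\prod\|a_i\|_{op}$. On the convex set $\|E\|_{op}\le2$, the monomial is bounded by $m2^la$ and its gradient has operator norm at most $l2^la$. By the Cauchy–Schwarz inequality, its second derivative along $D$ is bounded by $l^22^la\|D\|^2$. Its gradient at a constant matrix is constant. Hence
$$\text{such a monomial is }(m+l^2)2^la\text{-small.}\tag{4.3}$$

**Lemma 4.** *Let $\beta$ be a quadratic trace form satisfying (4.2) for $k=1$. One can compute a rational $\mu\in(0,\frac18]$ with the following property. Let $F_k(V)=\beta(V-I)+\Psi_k(V)$, where $(\Psi_k)$ is $\mu$-small, and let $V_1$ minimize $F_1$ on $K_1$. Then $\det V_1=1$ and $F_1(V_1)\ge-\mu$. For each $k$ for which (4.2) holds, $V_1\otimes I_k$ minimizes $F_k$ on $K_k$.*

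*Proof.* We have $\|V_1-I\|^2-\mu\le F_1(V_1)\le F_1(I)\le\mu$. Thus $\|V_1-I\|\le\sqrt{2\mu}\le\frac12$, which gives the first two claims.

Write $V=V_1(I+E)$ with $I+E\in K_k$. Expand $\beta$ at $V_1-I$ and use smallness to get
$$F_k(V)\ge F_1(V_1)+\langle G_1,V_1E\rangle+\beta(V_1E)-\mu\|E\|^2 .$$
Here $G_1$ is a constant matrix of norm $O(\sqrt\mu)$ that represents the differential of $F_1$ at $V_1$.

Let $\Lambda$ be the block-diagonal part of $V_1^{\mathsf T}G_1$. It is symmetric, because $V_1$ is a critical point on $K_1$. Since $E+E^{\mathsf T}=-E^{\mathsf T}E$,
$$\langle G_1,V_1E\rangle=\langle\Lambda,E\rangle=-\tfrac12\langle\Lambda,E^{\mathsf T}E\rangle\ge-O(\sqrt\mu)\|E\|^2 .$$
Also $\beta(V_1E)\ge\beta(E)-O(\sqrt\mu)\|E\|^2$, and $\beta(E)\ge\|E\|^2$ by (4.2). For $\mu$ small enough, $F_k(V)\ge F_1(V_1)+\frac12\|E\|^2$. ∎

## 5 Undecidability for Stiefel manifolds

**Theorem 1.** *From a Turing machine one can compute integers $n>p$, rational points $Y,Z\in\mathrm{St}_{p,n}$ and a rational $\kappa>0$ such that, for the canonical metric:*

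- *if the machine does not halt, then $\delta_k=\delta_1$ for all $k$;*
- *if the machine halts, then $\delta_\infty\le\delta_1-\kappa$.*

*Proof.* **Step 1: the objective.** Let $h$ be given by Lemma 2, with projections numbered $1,\dots,s$. Put $m=3s$, $K_k=\mathrm O(km)$ and
$$V(P)=\operatorname{diag}\big(I_3\otimes(I-2P_1),\dots,I_3\otimes(I-2P_s)\big).$$
Then $\|V(P)-I\|^2=12\sum\tau(P_i)$. If the ranks are even, $\det V(P)=1$.

Let $u_i\in\mathbb R^m$ be the first coordinate vector of the $i$-th block, and let $b_{ij}=u_iu_j^{\mathsf T}+\operatorname{sgn}(c_{ij})u_ju_i^{\mathsf T}$. Let $\mathcal B$ consist of the $3s$ elementary antisymmetric matrices supported in one of the diagonal $3\times3$ blocks. Define
$$\beta_0(E)=\frac14\sum_ic_{ii}\|Eu_i\|^2+\frac14\sum_{i<j}|c_{ij}|\,\tau(b_{ij}Eb_{ij}E),\qquad \beta_1(E)=\sum_{b\in\mathcal B}\|bE-E^{\mathsf T}b\|^2 .$$
Condition 1 of Lemma 3 follows by substitution.

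For condition 2, split $\mathbb R^{k\times k}$ into symmetric and antisymmetric matrices. If $S^{\mathsf T}=\pm S$, the map $E\mapsto bE-E^{\mathsf T}b$ sends $X\otimes S$ to $(bX\mp X^{\mathsf T}b)\otimes S$. For either sign, vanishing for all $b\in\mathcal B$ forces $X$ to be block diagonal. Consider one $3\times3$ block, again denoted by $X$.

- If $bX=X^{\mathsf T}b$ for all antisymmetric $b$, then $v^{\mathsf T}bXv=0$ for all $b$ and $v$. So every $v$ is an eigenvector, and $X$ is scalar.
- If $b$ is the cross product with $v$, then $bX+X^{\mathsf T}b$ is the cross product with $(\operatorname{Tr}X)v-Xv$. This vanishes for all $v$ only if $X=0$.

The kernel of $\beta_1$ thus consists of the matrices $\operatorname{diag}(I_3\otimes S_i)$ with $S_i$ symmetric. The nonzero eigenvalues of $\beta_1$ come from two fixed rational quadratic forms, so they are bounded below uniformly in $k$.

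An orthogonal $V$ is therefore within $O(\beta_1(V-I)^{1/2})$ of some matrix $S$ in the kernel. The sign of $S$, with zero eigenvalues sent to $1$, is an orthogonal matrix nearest to $S$ and has the form $V(P)$. So $\|V-V(P)\|\le2\|V-S\|$, which proves condition 2.

Take $\beta$ from Lemma 3 and $\mu$ from Lemma 4. When $V=I+E$ is orthogonal and $b\in\mathcal B$,
$$\|Eu_i\|^2=-2\tau(u_iu_i^{\mathsf T}E),\qquad\|bE-E^{\mathsf T}b\|^2=2\|b\|^2+2\tau(bVbV).$$
Consequently, on $\mathrm O(km)$ we can write
$$\beta(E)=\tau(b_0E)+\sum_{j=1}^J\omega_j\,\tau(b_jEb_jE),\tag{5.1}$$
with rational constant matrices $b_j$ and *positive* rational weights $\omega_j$.

**Step 2: the endpoints.** By Gram–Schmidt orthogonalization, choose nonzero rational polynomials $\chi_1,\dots,\chi_J$ with
$$\chi_j(0)=0,\qquad\int_0^1\chi_j\frac{dr}r=0,\qquad\int_0^1\chi_i\chi_j\frac{dr}r=0\quad(i\ne j).$$
Let $\epsilon>0$ be a small rational. Rescale each $\chi_j$ by a rational factor so that $\big|\frac12\int_0^1\chi_j^2\frac{dr}r-\omega_j\big|\le\epsilon$. Put
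$$b(r)=\sum_{j=1}^J\chi_j(r)b_j-\epsilon rb_0,\qquad\text{and write}\qquad \epsilon b(r)=-\sum_{j=1}^d(-r)^ja_j .$$
The degree $d$ does not depend on $\epsilon$, and $a_j=O(\epsilon)$. We assume $\sum\|a_j\|_{op}\le\frac14$.

Let $\gamma=1/(2d)$. For small $\epsilon$, there is a rational $F$ with
$$F^{\mathsf T}F=(1-d\gamma^2)I_m-\gamma^{-2}\sum_ja_ja_j^{\mathsf T}.$$
Let $Q_0$ be the vertical stack of $d$ copies of $\gamma I_m$ followed by $F$. For $1\le j\le d$, let $Q_j$ have the same shape, with $\gamma^{-1}a_j^{\mathsf T}$ in position $j$ and zeros elsewhere. Then
$$\sum_{j=0}^dQ_j^{\mathsf T}Q_j=I,\qquad Q_j^{\mathsf T}Q_0=a_j\ \ (j\ge1),\qquad Q_i^{\mathsf T}Q_j=0\ \ (1\le i<j).$$

Put $r_0=1-\epsilon^3$, and choose an odd $N>2d$ with $2r_0^{N-d-1}\le\epsilon^3$. Let $Q$ be the stack of the $N$ blocks $Q_0,\dots,Q_d,0,\dots,0$. Let $U$ shift these $N$ block positions cyclically forward. Since $N$ is odd, $\det U=1$. Complete $Q$ to a rational orthogonal matrix $[\,Y\ Q\,]$ and set $Z=UY$.

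The sequence $Q^{\mathsf T}U^jQ$ has period $N$. It equals $a_j$ for $1\le j\le d$, $a_{N-j}^{\mathsf T}$ for $N-d\le j<N$, and $I$ for $j=N$. It vanishes in between. The function in Proposition 2 is therefore
$$B(r)=\frac1{1+r^N}\Big(\epsilon b(r)-\sum_{j=1}^d(-r)^{N-j}a_j^{\mathsf T}+r^NI\Big).$$
It follows that
$$\|B(r)\|_{op}\le1\ \text{ on }[0,1),\qquad\|B(r)-\epsilon b(r)\|_{op}\le2r^{N-d}\le\epsilon^3r\ \text{ on }[0,r_0].\tag{5.2}$$

**Step 3: the error.** We show that $\Psi_k(V)=\epsilon^{-2}\Phi_k(V)-\beta(V-I)$ is $O(\epsilon\log\frac1\epsilon)$-small. Split the integral defining $\Phi_k$ at $r_0$.

On $[0,r_0]$ we have $\|B(r)\|_{op}=O(\epsilon r)$, and we expand
$$-\tfrac1k\log\det(I+BE)=-\tau(BE)+\tfrac12\tau(BEBE)+\sum_{l\ge3}\frac{(-1)^l}{l}\tau\big((BE)^l\big).$$
By (5.2) and the choice of the $\chi_j$,
$$-\frac1{\epsilon^2}\int_0^{r_0}B\,\frac{dr}r=b_0+O(\epsilon),\qquad\frac1{2\epsilon^2}\int_0^{r_0}B\otimes B\,\frac{dr}r=\sum_j\omega_jb_j\otimes b_j+O(\epsilon).$$
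After integration and division by $\epsilon^2$, the first two terms thus reproduce (5.1), up to an error that is $O(\epsilon)$-small by (4.3). The terms with $l\ge3$ also have an $O(\epsilon)$-small total, again by (4.3).

On $[r_0,1)$, the bound in Proposition 2 shows that the contribution to $\Phi_k$ is $O(\epsilon^3\log\frac1\epsilon)$. Now let $V_1\in\mathrm O(m)$ satisfy $\|V_1-I\|\le\frac12$. By (5.2), the constant matrix $H=(I+B(V_1-I))^{-1}B$ has operator norm at most $2$. Every square matrix $X$ satisfies
$$\log|\det(I+X)|=\tfrac12\log\det\big((I+X)^{\mathsf T}(I+X)\big)\le\operatorname{Tr}X+\tfrac12\|X\|_F^2 .$$
Taking $X=HD$ with $D=V-V_1$, we obtain
$$-\tfrac1k\log\det\big(I+B(V-I)\big)\ge-\tfrac1k\log\det\big(I+B(V_1\otimes I_k-I)\big)-\tau(HD)-2\|D\|^2 .$$
For $k=1$, the linear term is the differential at $V_1$. Integrating over an interval of length $\epsilon^3$ and dividing by $\epsilon^2$ completes the estimate.

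**Step 4: conclusion.** Choose $\epsilon$ so that $(\Psi_k)$ is $\mu$-small, and apply Lemma 4 to $F_k=\epsilon^{-2}\Phi_k$. The minimizer $V_1$ has determinant one. By (3.1), $\delta_k=\delta_1$ for every $k$ for which (4.1) holds. This covers all $k$ if the machine does not halt.

If it halts, some $V(P)\in\mathrm{SO}(km)$ has $F_k(V(P))\le-1+\mu\le F_1(V_1)-\frac12$. Then (3.1) gives $\delta_k\le\delta_1-\epsilon^2$. Take $\kappa=\epsilon^2$. ∎

## 6 The logarithm for flag manifolds

Throughout this section, $\alpha\le1$ or $n=p$. We construct pairs of square matrices. Appending zero rows gives pairs for any $n>p$.

### 6.1 An exact distance formula

Write $w$ for the vertical stack of matrices $w_0,\dots,w_{t-1}\in\mathrm O(2k)$.

**Proposition 3.** *Let $\Gamma\ne0$ be a rational positive semidefinite $2t\times2t$ matrix. For every sufficiently small rational $\epsilon>0$, one can compute an integer $N$, a partition of $p=3N$ and rational $Y,Z\in\mathrm O(p)$ such that, on the corresponding flag manifold and for all $k$,*
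$$\delta_k=\alpha\Big(\frac{8\pi^2N}9+\frac23\min_w\tau\big(g(\epsilon\,w^{\mathsf T}\Gamma w)\big)\Big).\tag{6.1}$$

*Proof.* Pad $\Gamma$ with zeros so that $t$ is a perfect square, and assume $t\epsilon\|\Gamma\|_{op}<1$. Choose rational $H_1,H_2$ with $H_1H_1^{\mathsf T}=t\epsilon\Gamma$ and $H_2^{\mathsf T}H_2=I-H_1^{\mathsf T}H_1$. The stack $H$ of $H_1$ and $H_2$ has orthonormal columns. Let $N$ be its number of rows, $\Pi=HH^{\mathsf T}$ and $L=\ker\Pi$. Since $H_2$ has full column rank, $\dim L\ge2t$.

Let $\xi_0\in\mathbb R^{N\times2}$ be the stack of $t$ copies of $t^{-1/2}I_2$, followed by zeros. Choose a rational orthogonal $T$ such that the columns of $\xi_1=T^{-1}\xi_0$ lie in $L$. Decompose three copies of $\mathbb R^N$ as follows:

- the first into its $t$ leading coordinate planes and the span of the remaining coordinates;
- the second into $L$ and $L^\perp$;
- the third into $\operatorname{span}\xi_0$ and its orthogonal complement.

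Let the column blocks of $Y$ be rational orthonormal bases of these subspaces of $\mathbb R^{3N}$. Put $U(v_0,v_1,v_2)=(v_2,v_0,Tv_1)$ and $Z=UY$.

For $k$ copies, the representatives of the class of $Z$ are the matrices $UDY$. Here $D=\operatorname{diag}(D_0,D_1,D_2)$ is orthogonal and preserves each of the subspaces above, tensored with $\mathbb R^k$.

The matrix $UD$ permutes the three summands cyclically, so its spectrum is invariant under multiplication by $e^{2\pi i/3}$. Its cube has three diagonal blocks, each orthogonally similar to
$$W=D_0D_2TD_1 .$$
Each eigenvalue $e^{i\phi}$ of $W$, with $|\phi|\le\pi$, thus gives the three angles $\phi/3$ and $(\phi\pm2\pi)/3$ of $UD$. All three lie in $[-\pi,\pi]$, and so
$$\Theta(UD)=\frac{8\pi^2}9kN+\frac13\Theta(W).\tag{6.2}$$

Fix $D_0$ and put $\xi=D_0\xi_0$. This is the stack of $t^{-1/2}w$ and zeros, and every $w$ occurs in this way. Note that $\xi^{\mathsf T}\Pi\xi=\epsilon w^{\mathsf T}\Gamma w$.

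As $D_1$ and $D_2$ vary, $W$ ranges over exactly the orthogonal matrices with $\operatorname{span}\xi\subset W(L\otimes\mathbb R^k)$. Indeed, $W$ maps $D_1^{-1}\operatorname{span}\xi_1$ onto $\operatorname{span}\xi$. Conversely, given such a $W$, choose $D_1$ mapping $W^{-1}\operatorname{span}\xi$ onto $\operatorname{span}\xi_1$. Then $D_2=D_0^{-1}WD_1^{-1}T^{-1}$ preserves $\operatorname{span}\xi_0$.

Lemma 1(b) gives the minimum of $\Theta(W)$, and it is attained with $\det UD=\det W=1$. Lemma 1(a) and (6.2) now yield (6.1). ∎

### 6.2 Undecidability

We first express products of orthogonal matrices by linear equations. Let $W_0=I$, and consider unknowns $W_1,\dots,W_s\in\mathrm O(k)$ subject to equations $W_iW_j=W_l$, indexed by triples $(i,j,l)$. We always include the triples $(i,0,i)$.

Take as the blocks of $w$ a matrix $w_0$, matrices $x_i,y_i$ for $1\le i\le s$, and one matrix $z$ for each triple. Set $x_0=y_0=w_0$. With superscripts denoting the two block rows, impose
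$$x_i^{(2)}=w_0^{(2)},\quad y_i^{(1)}=w_0^{(1)},\quad 5z^{(1)}=3w_0^{(1)}+4y_j^{(2)},\quad5z^{(2)}=4x_i^{(1)}-3y_l^{(2)} .\tag{6.3}$$
Multiplying $w$ on the right by an orthogonal matrix affects neither these equations nor the objective in (6.1). We may therefore assume $w_0=I$. The equations then say that
$$x_i=\begin{bmatrix}W_i&0\\0&I\end{bmatrix},\qquad y_i=\begin{bmatrix}I&0\\0&W_i'\end{bmatrix},\qquad z=\frac15\begin{bmatrix}3I&4W_j'\\4W_i&-3W_l'\end{bmatrix},\tag{6.4}$$
with $W_i,W_i'$ orthogonal. The matrix $z$ is orthogonal exactly when $W_iW_j'=W_l'$. The triples $(i,0,i)$ force $W_i'=W_i$. So the solutions of (6.3) correspond to those of the original equations.

**Theorem 2.** *From a Turing machine one can compute a partition of an integer $p$, rational $Y,Z\in\mathrm O(p)$ and a rational $\kappa>0$ with the following property. On the corresponding flag manifold, for any $n\ge p$ and $0<\alpha\le1$, or for $n=p$ and any $\alpha>0$:*

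- *if the machine does not halt, then $\delta_k=\delta_1$ for all $k$;*
- *if the machine halts, then $\delta_\infty\le\delta_1-\alpha\kappa$.*

*Proof.* Take $h$ from Lemma 2, and use the triples $(i,0,i)$ and $(i,i,0)$. The solutions are then $W_i=I-2P_i$, for arbitrary symmetric projections $P_i$. Let $w^\circ$ be the constant solution with all $P_i=0$.

Parameterize $w$ by $w_0=I$ and $w_j=V_jw^\circ_j$, where $V=\operatorname{diag}(V_j)\in K_k=\mathrm O(2k)^{t-1}$. This defines $V(P)$, and $V(P)-I$ is linear in $P$. Let $\beta_1$ be the sum of the squared residuals in (6.3), and put
$$\beta_0=\tfrac14\sum_{i,j}c_{ij}\big\langle x_i^{(1)}-w_0^{(1)},\,x_j^{(1)}-w_0^{(1)}\big\rangle .$$
Both are quadratic trace forms in $V-I$, and they satisfy condition 1 of Lemma 3.

For condition 2, let $\beta_1=\sigma^2$. The second block row of $x_i$ is within $\sigma$ of $[\,0\ I\,]$. Since $x_i$ is orthogonal, its upper right block has norm at most $\sigma$, and its upper left block is within $\sigma$ of an orthogonal matrix $W_i$. The same reasoning applies to $y_i$. Hence (6.4) holds up to $O(\sigma)$.

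Orthogonality of the rows of the matrices $z$ now gives $W_i'-W_i=O(\sigma)$ and $W_iW_i'-I=O(\sigma)$. So $W_i$ is within $O(\sigma)$ of its symmetric part, and therefore of the sign of that part. This proves condition 2.

Take $\beta$ and $\mu$ from Lemmas 3 and 4. By construction, $\beta=\tau(w^{\mathsf T}\Gamma_0w)$ for a rational symmetric $\Gamma_0$. Choose an integer $\lambda$ so that $\Gamma=\Gamma_0+\lambda I$ is positive definite. Since $w^{\mathsf T}w=tI$,
$$\epsilon^{-1}\tau\big(g(\epsilon w^{\mathsf T}\Gamma w)\big)-2t\lambda=\beta(V-I)+\sum_{l\ge2}g_l\,\epsilon^{l-1}\tau\big((w^{\mathsf T}\Gamma w)^l\big).$$
The $l$-th trace expands into $4^l$ monomials in $V-I$ of degree at most $2l$, so it is $C^l$-small by (4.3). The series is thus $\mu$-small for small $\epsilon$.

Lemma 4 and (6.1) give $\delta_k=\delta_1$ for each $k$ for which (4.1) holds. If the machine halts, the minimum of the left side drops by at least $1-2\mu\geq\frac12$ for some $k$. Take $\kappa=\epsilon/3$. ∎

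### 6.3 A pair without a logarithm

Let $\mathcal R$ be the hyperfinite $\mathrm{II}_1$ factor, and extend its normalized trace $\tau$ to matrices over $\mathcal R$ by summing over the diagonal. Every matrix algebra embeds unitally in $\mathcal R$, preserving the normalized trace.

For $n=p$, formula (2.1) reads $Y\exp(tA)$. Accordingly, a *geodesic over $\mathcal R$* from the class of $Y$ to that of $Z$ is given by a skew-adjoint $A\in\mathcal R^{p\times p}$ with zero diagonal blocks, such that $Y\exp A=ZD$ for a block-diagonal unitary $D$. Its squared length is $\alpha\tau(A^*A)$.

**Theorem 3.** *There is a flag manifold with $n=p$ and a rational pair on it such that the squared lengths of the geodesics over $\mathcal R$ joining the pair have infimum $\delta_\infty$, and this infimum is not attained. In particular, $\delta_k>\delta_\infty$ for every $k$.*

*Proof.* We use two known results.

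- There is a finitely presented group $\mathcal G$ with Kazhdan's property (T) that is not residually finite [3] and is hyperlinear [17]. Hyperlinearity provides unitary matrices that satisfy the relations of $\mathcal G$ asymptotically in the normalized Frobenius norm, while the normalized trace of every word nontrivial in $\mathcal G$ tends to zero.
- Every subgroup of the unitary group of $\mathcal R$ that has property (T) is residually finite [11].

Choose $u\ne1$ in $\mathcal G$ lying in every subgroup of finite index. Let $e$ be its order if this is finite, and $e=2$ otherwise. To the relations of $\mathcal G$, add a unitary unknown $v$ and the equation
$$\sum_{j=0}^{e-1}v^juv^{-j}=0.\tag{6.5}$$

This system has no solution in $\mathcal R$. The image of $\mathcal G$ would have property (T), so it would be residually finite. Then $u=I$, which contradicts (6.5).

The system does have approximate matrix solutions. Let $\zeta=e^{2\pi i/e}$. In the approximations given by hyperlinearity, the eigenvalues of $u$ become uniformly distributed on the $e$-th roots of unity or on the circle. So $u$ and $\zeta u$ have the same limiting distribution, and we can choose $v$ with $\|vuv^{-1}-\zeta u\|\to0$. The left side of (6.5) then tends to zero. Identifying $\mathbb C^k$ with $\mathbb R^{2k}$ makes these approximations real orthogonal.

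Introduce unknowns for inverses and for subwords. The system then consists of equations $W_iW_j=W_l$ and one linear equation in the $W_i$. Encode the former by (6.3), and the latter by the same linear equation in the rows $x_i^{(1)}$. Write the sum of the squared residuals as $\tau(w^{\mathsf T}\Gamma w)$, and take the pair given by Proposition 3.

An approximate solution gives an admissible $w$ with small residual, if we use $W_iW_j$ in place of $W_l'$ in the matrix $z$ of (6.4). Since $g(x)\le\pi^2x/4$, we obtain $\delta_\infty=8\pi^2\alpha N/9$. A shortest geodesic for $k$ copies is also a geodesic over $\mathcal R$. The infimum in the statement is therefore at most $\delta_\infty$.

Now let $A$ define any geodesic over $\mathcal R$. Then $\exp A$ is unitarily equivalent to an operator $UD$ as in Proposition 3. The proof of (6.2) applies to spectral measures. With $W=D_0D_2TD_1$, it gives
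$$\tau(A^*A)\ge\tau\big(|\arg(UD)|^2\big)=\frac{8\pi^2N}9+\frac13\tau\big(|\arg W|^2\big).$$
So the squared length is at least $\delta_\infty$, and equality forces $W=I$. In that case
$$\Pi D_0\xi_0=\Pi D_1^{-1}T^{-1}D_2^{-1}\xi_0=D_1^{-1}\Pi\xi_1\,(\xi_0^{\mathsf T}D_2^{-1}\xi_0)=0 .$$
Thus $w^*\Gamma w=0$, and all residuals vanish. The derivation of (6.4) is valid for unitaries over $\mathcal R$. It produces a solution of our system in $\mathcal R$, which is impossible. ∎

## 7 Consequences for computation

**Corollary 1.** *Consider rational pairs of arbitrary size, either on Stiefel manifolds with the canonical metric or on flag manifolds with a fixed rational $\alpha\in(0,1]$.*

1. *The set of stable pairs is not recursively enumerable. In particular, stability is undecidable.*
2. *No algorithm takes a pair and a rational tolerance and returns $\delta_\infty$ within that tolerance.*
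3. *No computable function of the pair bounds the least $k$ with $\delta_k<\delta_1$ for all unstable pairs.*

*Proof.* Theorems 1 and 2 reduce non-halting to stability, which gives the first claim.

For the pairs constructed there, $\delta_1$ can be approximated to any accuracy, since it is the minimum of an explicit Lipschitz function on a compact matrix group. Approximating $\delta_\infty$ as well, within a quarter of the computed gap, would decide halting. This gives the second claim.

For the third, recall that $\delta_k=\delta_1$ whenever (4.1) holds for that $k$. Given a computable bound, the machine would halt exactly when (4.1) fails for some $k$ up to the bound. For each $k$, this is decidable by the Tarski–Seidenberg theorem. ∎

The first claim limits certificates of minimality that are independent of dimension. Suppose a class of finite, checkable certificates proves geodesics shortest, and each certificate remains valid when the geodesic is repeated. Operator norm bounds and semidefinite matrix inequalities have this invariance. Every such class misses a rational pair whose shortest geodesic is in fact shortest for all numbers of copies.

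## 8 Conclusion

On Grassmann manifolds, and on Stiefel manifolds with $\alpha\ge1$ and $n\ge2p$, the logarithm of a pair with repeated blocks can always be computed from one block. For canonical Stiefel manifolds, and for flag manifolds with $\alpha\le1$, no algorithm can tell when this reduction is valid for every number of blocks.

Our Stiefel proof uses Proposition 2, which is specific to $\alpha=\frac12$. Unstable pairs exist for every $\alpha<1$, but we have not proved undecidability for the other values. The gap $\kappa$ depends on the instance, so we do not exclude approximating $\delta_\infty$ within a fixed factor close to one. It also remains open whether Theorem 3 has an analogue on Stiefel manifolds.
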